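# How many channels does simultaneous OMP need? Average case recovery with a sublinear number of channels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study simultaneous orthogonal matching pursuit ($p$-SOMP) for $N$ signals that share $S$ of the $K$ atoms of a fixed dictionary and have Gaussian coefficients. Gribonval, Rauhut, Schnass and Vandergheynst bounded its failure probability by $K2^Se^{-cN}$ when the restricted isometry constant satisfies $\delta_{S+1}<1/3$. They asked whether the factor $2^S$, which forces $N\gtrsim S$, can be removed. We show that it can be reduced but not removed. For 2-SOMP, on the order of $S^{3/4}\log^9S+\log K$ channels suffice, for arbitrary variances and whenever $\delta_{S+1}<(\sqrt5-1)/2$. This isometry threshold is optimal for every $p$. On the other hand, there are dictionaries arbitrarily close to orthonormal bases on which 1-SOMP and 2-SOMP fail with high probability with $S^{1/2-o(1)}$ channels.

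**Key-words:** simultaneous approximation, greedy algorithm, average case analysis, restricted isometry.

## 1 Introduction

Greedy algorithms identify the atoms of a sparse signal one at a time. To guarantee that orthogonal matching pursuit finds $S$ atoms in $S$ steps, whatever their coefficients, one needs a restricted isometry constant of order $S^{-1/2}$ [9]. Much less is needed when many signals with random coefficients share the same atoms. Gribonval, Rauhut, Schnass and Vandergheynst [6, Theorems 3.5 and 6.1] proved that a constant suffices, with failure probability at most $K2^Se^{-cN}$.

The factor $2^S$ comes from a union bound over all supports that the algorithm might visit. The authors of [6] left open whether it can be dispensed with, and whether the need for many channels belongs to the algorithm or to the proof.

The same union bound appears in later work. Eldar and Rauhut [4] sharpened the constants for $p=2$ but kept the factor $2^S$, while showing that $\ell_{2,1}$-minimisation needs only $O(\log K)$ channels. The analysis of SOMP under Gaussian noise in [2] also requires a number of channels linear in $S$. Other results avoid the difficulty by assuming decaying coefficients [12, 13], by drawing the dictionary at random independently of the signal [7, 15], or by allowing wrong atoms and extra iterations [16].

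In this paper we keep the model and the algorithm of [6] and prove that the required number of channels grows polynomially in $S$. For $p=2$ the exponent lies between $1/2$ and $3/4$.

### 1.1 Signal model

Let $\Phi$ be a real matrix with unit norm columns $\varphi_1,\dots,\varphi_K$, and let $\Lambda$ be a set of $S<K$ indices. We observe
$$Y=\Phi_\Lambda\Sigma^{1/2}U+E,\qquad \Phi_\Lambda^*E=0 .$$
Here $U$ is an $S\times N$ matrix of independent standard Gaussians, and $\Sigma=\operatorname{diag}(\sigma_j^2)_{j\in\Lambda}$ has arbitrary positive entries. We write $\sigma_{\min}=\min_j\sigma_j$.

### 1.2 Recovery problem

Let $Q_J$ be the orthogonal projection onto the complement of the span of $(\varphi_j)_{j\in J}$. Starting from $J=\emptyset$, $p$-SOMP repeatedly adds to $J$ an index whose *correlation* $Y^*Q_J\varphi_j\in\mathbb R^N$ has the largest $p$-norm. It *fails* if one of its first $S$ choices is outside $\Lambda$.

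## 2 Technical tools and notations

### 2.1 Matrix norms and isometry constants

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{p,\infty}$ for the largest $p$-norm of a row. The isometry constants are $\delta_\Lambda=\|\Phi_\Lambda^*\Phi_\Lambda-I\|$ and $\delta_S=\max_{|\Lambda|=S}\delta_\Lambda$.

For $J\subsetneq\Lambda$ put
$$a_{j,J}=\Sigma^{1/2}\Phi_\Lambda^*Q_J\varphi_j,\qquad \sigma_J=\max_{l\in\Lambda\setminus J}\sigma_l .$$
The correlation of atom $j$ is then $U^*a_{j,J}+E^*\varphi_j$.

**Lemma 2.1.** *Let $\delta=\delta_{S+1}<1$. Then $\|a_{j,J}\|\le\delta\sigma_J$ for $j\notin\Lambda$, and*
$$(1-\delta^2)\sigma_j\le\|a_{j,J}\|\le\sigma_j+\delta\sigma_J\qquad\text{for } j\in\Lambda\setminus J .$$

*Proof.* The Gram matrix $G$ of $\Lambda\cup\{j\}$ has spectrum in $[1-\delta,1+\delta]$. So does its Schur complement $(\langle Q_J\varphi_i,\varphi_l\rangle)_{i,l\notin J}$, which is the inverse of a principal submatrix of $G^{-1}$. The off-diagonal part of each of its rows therefore has norm at most $\delta$. This gives the upper bounds.

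On $[1-\delta,1+\delta]$ we have $1/x\le(2-x)/(1-\delta^2)$. Since $G_{jj}=1$, it follows that $\|Q_J\varphi_j\|^2\ge1/(G^{-1})_{jj}\ge1-\delta^2$. This gives the lower bound. ∎

### 2.2 Concentration of measure

For a standard Gaussian $g\in\mathbb R^N$ let $C_p(N)=\mathbb E\|g\|_p$ and $A_p(N)=C_p(N)^2/(2\max_{\|x\|=1}\|x\|_p^2)$. Then $A_2(N)\ge A_1(N)=N/\pi$, and $A_p(N)\to\infty$ for every $p$. For either sign [6, Corollary A.2],
$$\mathbb P\big(\pm(\|g\|_p-C_p(N))\ge\varepsilon C_p(N)\big)\le e^{-\varepsilon^2A_p(N)} .\tag{2.1}$$
The Hanson–Wright inequality [11] states that
$$\mathbb P\big(|g^*Bg-\operatorname{tr}B|>C(\|B\|_F\sqrt t+\|B\|t)\big)\le2e^{-t}.\tag{2.2}$$

The matrix Freedman inequality [14, Theorem 1.2] concerns a self-adjoint $d\times d$ martingale that starts at zero, has increments $\preceq I$, and has predictable quadratic variation $\preceq vI$. Its largest eigenvalue reaches $t$ with probability at most $d\exp(-t^2/(2v+2t/3))$. Consequently, if $0\preceq X_n\preceq I$ are adapted and $\sum_n\mathbb E_{n-1}X_n\preceq vI$, then
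$$\mathbb P\Big(\Big\|\sum_nX_n\Big\|\ge2v+3t\Big)\le de^{-t}.\tag{2.3}$$

## 3 Main results

The positive results assume that, for some $\gamma\in(0,1)$,
$$\frac{\|\Phi_{\overline\Lambda}^*E\|_{p,\infty}}{C_p(N)\,\sigma_{\min}}\le1-\delta_{S+1}-\delta_{S+1}^2-\gamma .\tag{3.1}$$
Without noise, such a $\gamma$ exists exactly when $\delta_{S+1}<(\sqrt5-1)/2$. We first show that this is the right condition on the dictionary.

**Theorem 3.1** (Optimal isometry threshold). *Let $1\le p\le\infty$. Under (3.1), $p$-SOMP fails with probability at most*
$$K2^S\exp\big(-A_p(N)\gamma^2/(1+\delta_{S+1})^2\big).$$
*Conversely, for every $\delta\in((\sqrt5-1)/2,1)$ there are $\Phi,\Lambda,\Sigma$ with $\delta_{S+1}=\delta$ for which noiseless $p$-SOMP fails with probability tending to one as $N\to\infty$.*

For $p=1$ this contains [6, Theorem 3.5]. Its proof is still a union bound. Our main result goes below $S$ channels.

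**Theorem 3.2** (Average case analysis of 2-SOMP). *For every $\gamma\in(0,1)$ there are $c,C>0$ with the following property. If (3.1) holds with $p=2$, $S\ge2$, and*
$$N\ge CS^{3/4}\log^9S,$$
*then 2-SOMP fails with probability at most*
$$Ke^{-cN}+\exp\Big(-\frac{N^3}{S^2\log^{22}S}\Big).$$

The dictionary and the support are deterministic, and nothing is assumed about the decay or dynamic range of the variances. The next theorem shows that a power of $S$ is unavoidable.

**Theorem 3.3** (Many channels are necessary). *Let $p\in\{1,2\}$ and $\delta,\varepsilon>0$. For all $N\ge N_0(\delta,\varepsilon)$ and $S\ge N^2\log^{12}N$, there are a dictionary with $K\le2S$ atoms and $\delta_K\le\delta$, and a support of size $S$, on which $p$-SOMP fails with probability at least $1-\varepsilon$. This holds with $\Sigma=I$ and $E=0$.*

In particular, the factor $K2^S$ in [6, Theorem 3.5] cannot be replaced by a polynomial in $K$ and $S$, nor by $K^C\exp(S^\alpha)$ with $\alpha<1/2$. The question of [6] thus has a negative answer.

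## 4 Average case analysis with many channels

*Proof of Theorem 3.1.* We combine the argument of [6] with Lemma 2.1. Put $\delta=\delta_{S+1}$ and $\varepsilon=\gamma/(1+\delta)$, and fix $J\subsetneq\Lambda$. Measure correlations in units of $C_p(N)\sigma_J$. By (2.1), the following hold except with probability $Ke^{-\varepsilon^2A_p(N)}$:

- an atom of $\Lambda\setminus J$ of largest variance has $p$-correlation above $(1-\varepsilon)(1-\delta^2)$;
- all atoms outside $\Lambda$ have $p$-correlation at most $(1+\varepsilon)\delta+1-\delta-\delta^2-\gamma=1-\delta^2-\varepsilon$.

The choice made from $J$ is then correct. A union bound over $J$ proves the first claim.

For the converse, let $O$ be an orthogonal $m\times m$ matrix with last row $m^{-1/2}(1,\dots,1)$. Take two orthonormal families $(u_a)$ and $(v_b)$ with $\langle u_a,v_b\rangle=\delta O_{ab}$. Their joint Gram matrix has eigenvalues $1\pm\delta$. Let $\Lambda$ consist of all these atoms except $u_m$, with $\sigma=M$ on the $u_a$ and $\sigma=1$ on the $v_b$.

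As $N\to\infty$, each $p$-correlation divided by $C_p(N)$ tends in probability to $\|a_{j,J}\|$. While only atoms $u_a$ have been selected, this limit is at least $M$ for the remaining $u_a\in\Lambda$ and at most $\delta M+2$ for all other atoms. For large $M$, the atoms $u_1,\dots,u_{m-1}$ are therefore selected first.

The projected $v_b$ then have Gram matrix $(1-\delta^2)I+\delta^2\mathbf 1\mathbf 1^*/m$, so their limits are at most $1-\delta^2+m^{-1/2}$. The limit for $u_m$ is $\delta$, which is larger when $m$ is large. ∎

## 5 Average case analysis of 2-SOMP

### 5.1 Spirit of the proof

We show that $\|U^*a\|\approx\sqrt N$ even when the unit vector $a$ depends on the order in which the atoms are selected. To this end we move $U$ so that $U^*a$ is translated by a prescribed vector, while the norm of almost every winning correlation is preserved. Only $O(N/\log^2S)$ atoms disturb the original order. That order can therefore be decoded from the moved matrix and $o(N)$ bits, and a change of variables costs $e^{o(N)}$ in place of $2^S$.

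Decoding from few extra bits is in the spirit of sample compression [8] and of description length bounds in adaptive data analysis [3]. Comparing the algorithm with a run confined to $\Lambda$ is a device from [15].

### 5.2 A general concentration result

Fix $\theta\in(0,1)$ and define the *band* $m_j\in\mathbb Z$ by $\theta^{m_j+1}<\sigma_j\le\theta^{m_j}$. The *restricted algorithm* orders $\Lambda$ as $\pi=(i_1,\dots,i_S)$ in the following way.

At step $t$ let $J_t=\{i_1,\dots,i_{t-1}\}$ and $Q_t=Q_{J_t}$. Call $j\in\Lambda\setminus J_t$ *eligible* if $m_j\le m_l+1$ for all $l\in\Lambda\setminus J_t$. For eligible $j$ put
$$g_{jt}=a_{j,J_t}/\sigma_j,\qquad c_{jt}=U^*g_{jt},$$
and let $i_t$ be the eligible atom maximising $\sigma_j\|c_{jt}\|$.

An eligible atom stays eligible until it is selected. Two atoms eligible at the same step have $\sigma_j/\sigma_l\le\theta^{-2}$, and a remaining ineligible atom has $\sigma_j\le\theta\sigma_{J_t}$. From now on, a pair $(j,t)$ always refers to an atom eligible at step $t$.

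**Theorem 5.1.** *Let $0<\eta\le1/4$, $S\ge S_0(\theta,\eta)$ and $\ell=\log S$. Suppose that $\delta_\Lambda\le2/3$ and $S^{3/4}\ell^9\le N\le S\ell$. Let $a_1,\dots,a_M$ be arbitrary maps from orderings of $\Lambda$ to unit vectors. Then, with probability at least $1-Me^{-\eta^2N/4}-\exp(-N^3/(S^2\ell^{22}))$,*
$$\big|\,\|U^*a_r(\pi)\|-\sqrt N\,\big|\le\eta\sqrt N\qquad\text{for all } r\le M .$$

In its proof, including Appendix A, $c$ and $C$ depend only on $\theta$, and $o(\cdot)$ refers to $S\to\infty$. We set
$$k=\lfloor N/\ell^2\rfloor,\qquad R=\ell^{5/2},\qquad\Theta=N^3/(S^2\ell^{21}).$$

It is convenient to find each maximum by a *scan*. Go through the levels $n,n-1/n,\dots,0$. At each level, ask the eligible atoms in index order whether $\sigma_j\|c_{jt}\|$ exceeds it, and select the first that answers yes. Ties have probability zero, since the $g_{jt}$ of one step are linearly independent. So the scan yields $\pi$ with probability tending to one as $n\to\infty$. Our bounds do not depend on $n$, and we prove the theorem for the scan.

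Let $\sigma_j\lambda_{jt}$ be the last level at which $j$ answered no in step $t$, with $\lambda_{jt}=\infty$ if there is none. If $j\ne i_t$, its *margin* is
$$\Delta_{jt}=(\lambda_{jt}^2-\|c_{jt}\|^2)/\sqrt N\ge0 .$$

### 5.3 Bounds on correlations and margins

Fix a horizon $T\le S$. Let $\Lambda_T$ be the set of atoms eligible at some step $t\le T$, and let $T_j$ be the last such step for $j$. Put $q_s=Q_s\varphi_{i_s}$. For an interval $W$ of steps during which $j$ is eligible and not selected, define
$$L_{jW}=\sum_{s\in W}\frac{\sigma_{i_s}\langle\varphi_j,q_s\rangle}{\sigma_j\|q_s\|^2}\,e_{i_s}\in\mathbb R^\Lambda,\qquad u_{jt}=L_{j,[t,T_j)} .$$
Let $\mathbf A$ have row $g_{jT_j}^*$ for $j\in\Lambda_T$ and row $e_j^*$ otherwise. Let $z_j\in\mathbb R^N$ be the rows of $Z=\mathbf AU$. Since $Q_s-Q_{s+1}=q_sq_s^*/\|q_s\|^2$,
$$g_{jt}=\mathbf A^*(e_j+u_{jt}),\qquad c_{jt}=z_j+Z^*u_{jt}.\tag{5.1}$$
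A *schedule* is a family of pairs $(j,t_j)$ with distinct $j$ and $t_j\le T_j$.

**Lemma 5.2.**

1. *$\|\mathbf A\|,\|\mathbf A^{-1}\|\le C$.*
2. *For each interval $W$, $\|\sum_jL_{jW}L_{jW}^*\|\le C$.*
3. *For each schedule, the matrices with columns $u_{jt_j}$ and $g_{jt_j}$ have norm at most $C\ell$.*
4. *One can realise $U$ as a linear function of independent variables $U^0$ and $(\zeta_j)_{j\in\Lambda}$, with $\zeta_j$ standard Gaussian in $\mathbb R^N$, so that $c_{jt}=\tau\zeta_j+h_{jt}$. Here $\tau=\tau(\theta)>0$, and $h_{jt}$ is a function of $U^0$, $J_t$ and $(\zeta_i)_{i\in J_t}$.*

*Proof.* Suppose that $B_{jl}=0$ whenever $m_j>m_l+1$, and that every block of $B$ between two bands has norm at most $C$. Then
$$\|\Sigma^{-1/2}B\Sigma^{1/2}\|\le C\sum_{r\ge-1}\theta^{r-1},\tag{5.2}$$
as one sees by summing over block diagonals.

(1) Write $\mathbf A=\Sigma^{-1/2}B\Sigma^{1/2}$, and let $V$ have columns $Q_{T_j}\varphi_j$, $j\in\Lambda_T$. The Gram matrix of $V$ is block diagonal with Schur complements as blocks, so its spectrum is in $[1/3,5/3]$. Moreover $V$ and $\Phi_{\Lambda_T}$ have the same range. Hence
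$$B=\begin{pmatrix}V^*\Phi_{\Lambda_T}&V^*\Phi_{\Lambda\setminus\Lambda_T}\\0&I\end{pmatrix}$$
and its inverse are bounded. Both are block upper triangular for the partition $\{i_1\},\dots,\{i_{T-1}\},\Lambda_T\setminus J_T,\Lambda\setminus\Lambda_T$. By the definition of eligibility, (5.2) applies to both.

(2) The $q_s$ are orthogonal with $\|q_s\|^2\ge1/3$, and $\|\Phi_\Lambda\|^2\le5/3$. All ratios $\sigma_{i_s}/\sigma_j$ that occur are at most $\theta^{-2}$.

(3) As in the Rademacher–Menshov inequality, split each $[t_j,T_j)$ into $O(\ell)$ dyadic intervals. By (2),
$$\sum_j\langle u_{jt_j},\alpha\rangle^2\le C\ell\sum_{W\text{ dyadic}}\ \sum_{s\in W}\alpha_{i_s}^2\le C\ell^2\|\alpha\|^2 .$$
The bound for $g_{jt_j}$ follows from (1) and (5.1).

(4) Let $G=\Phi_\Lambda^*\Phi_\Lambda$. Let column $l$ of $\Psi$ be $(G_{DD})^{-1}e_l$, extended by zeros, where $D=\{j:m_j\le m_l+1\}$. By (5.2), $P=\tau\Sigma^{-1/2}\Psi\Sigma^{1/2}$ is a contraction for a suitable $\tau$. So we may write $U=U^0+P\zeta$, where $\zeta$ has rows $\zeta_j$ and $U^0$ has independent Gaussian columns of covariance $I-PP^*$.

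If $i\in J_t\cup\{j\}$ and $l\notin J_t$, then $m_i\le m_l+1$, so $(G\Psi)_{il}=1_{i=l}$. Finally, $\sigma_jc_{jt}$ is row $j$ of $G\Sigma^{1/2}U$ minus a combination of the rows in $J_t$, with coefficients depending only on $j$ and $J_t$. ∎

We shall work on the intersection $\Omega_T$ of three events.

- $\mathcal G_T$: the bounds $\frac12\sqrt N\|a\|\le\|U^*a\|\le2\sqrt N\|a\|$ hold for every $a$ in the span of at most $2k$ vectors $g_{jt}$ with $t\le T$.
- $\mathcal M_T$: there is a set $A_0$ of at most $4k$ atoms with the following property. For every schedule avoiding $A_0$ with all $t_j<T_j$, the matrix with rows $u_{jt_j}^*/\Delta_{jt_j}$ has squared norm at most $\Gamma^2:=CN/\ell^8$.
- $\mathcal R$: $\|U\|\le C\sqrt{S\ell}$, and for every possible $\mathbf A$ the rows $y_j$ of $(\mathbf A^{-1})^*U$ satisfy $\|(\langle y_j,z_j\rangle-N)_j\|\le CS\ell$.

We have $\mathbb P(\mathcal R^c)\le e^{-N}$. The bound on $\|U\|$ is standard. For a unit vector $\omega$, the sum $\sum_j\omega_j\langle y_j,z_j\rangle$ equals $\operatorname{tr}(U^*\mathbf A^{-1}\operatorname{diag}(\omega)\mathbf AU)$. Its mean is $N\sum_j\omega_j$, and the middle matrix has Frobenius norm at most $C$. Apply (2.2) with $t=CS\ell$, and take a union bound over a $1/2$-net of $\omega$ and the at most $S\cdot S!$ matrices $\mathbf A$.

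The exponent $3/4$ comes from the following estimate, proved in Appendix A.

**Lemma 5.3.** *For a suitable constant in $\Gamma$, we have $\mathbb P(\mathcal G_T\setminus\mathcal M_T)\le S^2e^{-\Theta}$.*

### 5.4 A change of variables

**Lemma 5.4.** *Let the unit vector $a$ be a function of $(i_1,\dots,i_T)$, and put $w=U^*a$. There is a measure $\varpi$ on $\mathbb R^N$ of mass $e^{o(N)}$ such that, for all $0<\|x\|\le9\sqrt N$ and all Borel sets $B$,*
$$\mathbb E\big[1_{\Omega_T}1_B(w)\,e^{-\langle w,x\rangle-\|x\|^2/2}\big]\le\varpi(B^++x),$$
*where $B^+$ is the $\ell^3$-neighbourhood of $B$.*

*Proof.* Fix $x$ and $U\in\Omega_T$. Put $v=x/\|x\|$ and $\alpha=\|x\|\mathbf Aa$, so that $\|\alpha\|\le C\sqrt N$.

*The map.* Let $A_1$ be the set of $j\in\Lambda_T$ for which
$$|\langle c_{jt},v\rangle|>R\quad\text{or}\quad\|x\|\,|\langle g_{jt},a\rangle|>R$$
for some $t\le T_j$. Along a schedule of $k$ pairs, the squares of either quantity sum to at most $C\ell^2N$, by $\mathcal G_T$ and Lemma 5.2(3). This is less than $kR^2$, so $|A_1|\le2k$.

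Write $z_j=b_jv+z_j^\perp$. For $j\in\Lambda_T\setminus A_1$ we have $|b_j|,|\alpha_j|\le R$, and $|\langle u_{jt},\alpha\rangle|\le2R$ by (5.1). Also $c\sqrt N\le\|z_j\|\le C\sqrt N$ by $\mathcal G_T$. Define
$$z_j'=(b_j+\alpha_j)v+(1+r_j)z_j^\perp .$$
For $j\in\Lambda_T\setminus A_1$ we choose $r_j>-1$ so that $\|z_j'\|=\|z_j\|$. For all other $j$ we set $r_j=0$. If $H$ has rows $r_jz_j^\perp$, then
$$|r_j|\le CR|\alpha_j|/N,\qquad\|r\|\le CR/\sqrt N,\qquad\|H\|_F\le CR .\tag{5.3}$$
Set
$$U'=\mathbf A^{-1}Z'=U+ax^*+\mathbf A^{-1}H .$$
Then $\|U'^*a-w-x\|<\ell^3$.

*Few comparisons change.* Let $A_2$ be the set of $j\in\Lambda_T\setminus(A_0\cup A_1)$ with $\|U'^*g_{jt}\|>\lambda_{jt}$ for some $t<T_j$. We claim that $|A_2|<k$.

For such a pair write $u=u_{jt}$, $d=Z^*u$ and $f=\langle u,\alpha\rangle v+H^*u$. By (5.1) and (5.3),
$$\begin{aligned}\Delta_{jt}\sqrt N&<\|z_j'+d+f\|^2-\|z_j+d\|^2\\&=2\langle z_j'-z_j,d\rangle+2\langle z_j'+d,f\rangle+\|f\|^2\\&\le C\big(R|\langle u,Zv\rangle|+R|\alpha_j|\|u\|+R|\langle u,\alpha\rangle|+\sqrt N\|H^*u\|\big).\end{aligned}$$
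Here we used $|\langle z_j'+d,v\rangle|\le2R$ and $\|d\|\le C\sqrt N\|u\|$.

Suppose there are $k$ such atoms. Choose one pair for each, and let $\mathbf W$ have the corresponding rows $u^*/\Delta_{jt}$. By $\mathcal M_T$, $\|\mathbf W\|\le\Gamma$. The rows of $\mathbf{WA}$ lie in the span of $2k$ vectors $g_{jt}$, so $\mathcal G_T$ gives $\|\mathbf WZ\|\le C\Gamma\sqrt N$. Dividing by $\Delta_{jt}$, squaring and summing, we obtain
$$kN\le C\big(R^2\|\mathbf WZ\|^2+R^2\Gamma^2\|\alpha\|^2+N\Gamma^2\|H\|_F^2\big)\le CN^2/\ell^3 .$$
This contradicts the choice of $k$.

*Decoding.* The *advice* of $U$ consists of $A_1$, the set $A=A_0\cup A_1\cup A_2$, and the steps up to $T$ at which atoms of $A$ are selected. Since $|A|\le7k$, it takes at most $e^{Ck\ell}=e^{o(N)}$ values.

Given the advice and $U'$, run the following algorithm. If the advice names an atom for the current step, select it. Otherwise scan the eligible atoms outside $A$, using $U'$. By induction on the step, this returns $i_1,\dots,i_T$. Indeed, an atom $j\notin A$ has unchanged correlation norm at step $T_j$, and at earlier steps its negative answers remain negative.

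The prefix $(i_1,\dots,i_T)$ determines $\mathbf A$ and $\alpha$, and with $A_1$ one can invert each map $z_j\mapsto z_j'$. Thus $U\mapsto U'$ is injective for each fixed advice $\mathfrak a$. Moreover $a=a_{\mathfrak a}(U')$ for a function $a_{\mathfrak a}$ that does not depend on $x$. We extend $a_{\mathfrak a}$ arbitrarily to matrices on which the decoder gets stuck.

*Density.* Fix the prefix and the advice, and let $\varrho=\|z_j^\perp\|$. In the coordinates $(b_j,\varrho^2,z_j^\perp/\varrho)$ the map $z_j\mapsto z_j'$ is a shear, and Lebesgue measure has density proportional to $\varrho^{N-3}$. So $U\mapsto U'$ has Jacobian $\mathcal J=\prod_j(1+r_j)^{N-3}$.

Let $\phi$ be the density of $U$. Since $Hv=0$,
$$\log\frac{\phi(U')\mathcal J}{\phi(U)}+\langle w,x\rangle+\frac{\|x\|^2}2=\log\mathcal J-\sum_jr_j\big(\langle y_j,z_j\rangle-b_j\langle y_j,v\rangle\big)-\frac{\|\mathbf A^{-1}H\|_F^2}2 .$$
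We have $\log\mathcal J=N\sum_jr_j+O(\sqrt S\|r\|+N\|r\|^2)$. By $\mathcal R$, (5.3) and Cauchy–Schwarz, the right side is bounded in absolute value by $\chi:=CR^2S\ell/\sqrt N=o(N)$.

Let $\varpi$ be $e^{\chi}$ times the sum, over all $\mathfrak a$, of the laws of $U^*a_{\mathfrak a}(U)$. Changing variables separately for each advice gives the claim. ∎

### 5.5 Proof of Theorem 5.1

We first show that, for $w$ as in Lemma 5.4,
$$\mathbb P\big(\Omega_T,\ |\|w\|-\sqrt N|>\eta\sqrt N\big)\le e^{-\eta^2N/4}.\tag{5.4}$$

Take $x=-\sqrt Nv$, with $v$ in a $1/2$-net of the sphere of size at most $5^N$. If $\|w\|\ge6\sqrt N$, one of these $x$ has $-\langle w,x\rangle\ge3N$. Hence
$$\mathbb P(\Omega_T,\ \|w\|\ge6\sqrt N)\le5^Ne^{-5N/2+o(N)}\le e^{-N/2}.$$

Next let $B=\{s\le\|w\|<s+1\}$ with $s\le6\sqrt N$, and integrate the inequality of Lemma 5.4 over $\|x\|\le9\sqrt N$. This gives
$$\tfrac12(2\pi)^{N/2}e^{s^2/2}\,\mathbb P(\Omega_T,\ w\in B)\le e^{o(N)}\operatorname{vol}(B^+).$$
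Put $u=(s+1+\ell^3)/\sqrt N$. Then $\operatorname{vol}(B^+)\le(2\pi eu^2)^{N/2}$, so
$$\mathbb P(\Omega_T,\ w\in B)\le e^{o(N)-N(u^2-1-\log u^2)/2}\le e^{o(N)-N(u-1)^2/2}.$$
Summing over the relevant integers $s$ proves (5.4).

We now propagate $\mathcal G_T$. The vectors $g_{jt}$ with $t\le T+1$ are functions of $(i_1,\dots,i_T)$. For each list of $2k$ index pairs, discard the ineligible ones and choose a $1/8$-net of the unit sphere of the resulting span. The net has at most $17^{2k}$ points, each a function of the prefix. If $\|U^*a\|/\sqrt N\in[3/4,5/4]$ on all these nets, then $\mathcal G_{T+1}$ holds. By (5.4),
$$\mathbb P(\Omega_T\setminus\mathcal G_{T+1})\le(17S^2)^{2k}e^{-\eta^2N/4}\le e^{-\eta^2N/5}.$$
The same bound holds for $\mathbb P(\mathcal G_1^c)$ by (2.1), since the $g_{j1}$ are deterministic. Using Lemma 5.3 and $S^{1/4}\le\Theta=o(N)$, we get
$$\mathbb P(\Omega_S^c)\le e^{-N}+S\big(S^2e^{-\Theta}+e^{-\eta^2N/5}\big)\le e^{-\Theta/\ell}.$$
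It remains to apply (5.4) with $T=S$ to $a_1,\dots,a_M$. ∎

### 5.6 Proof of Theorem 3.2

Put $\theta=\eta=\gamma/8$ and $\delta=\delta_{S+1}$. If $S$ is bounded in terms of $\gamma$, or if $S$ is large and $N>S\ell$, Theorem 3.1 gives the bound $Ke^{-cN}$ once $C$ is large enough.

Otherwise apply Theorem 5.1 to the at most $KS$ nonzero vectors $a_{j,J_t}$, normalised. Measure correlations at step $t$ in units of $\sigma_{J_t}\sqrt N$. By Lemma 2.1, a remaining atom of largest variance has correlation norm at least $1-\delta^2-\eta$. Every ineligible atom, and every atom outside $\Lambda$, has correlation norm at most
$$(1+\eta)(\delta+\theta)+1-\delta-\delta^2-\gamma<1-\delta^2-\eta .$$
By induction, 2-SOMP coincides with the restricted algorithm and so recovers $\Lambda$. Finally, $KSe^{-\eta^2N/4}\le Ke^{-cN}$. ∎

## 6 A lower bound on the number of channels

### 6.1 Spirit of the proof

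The selection of one atom changes the correlations of $n$ others by about $n^{-1/2}$ times a common vector. About $\sqrt n$ of them are selected early as a result, and each of these is biased along that vector. Their normalised sum has length about $n^{1/4}$, which exceeds the usual $\sqrt N$ when $N\ll\sqrt n$.

The biased set is random, so a fixed wrong atom cannot see it directly. We let SOMP itself run a Boolean network that writes the set in Hadamard code. A single wrong atom then reads the biased sum through a Hadamard transform, as in the algorithm of Bernstein and Vazirani [1].

Notation in this section is independent of Section 5, and limits are taken as $N\to\infty$. Let $\ell=\log N$, let $m$ be a power of two in $[N\ell^5,2N\ell^5)$, and set
$$n=m^2,\qquad\epsilon=1/(m\ell),\qquad T=\epsilon n=m/\ell .$$
The *score* of an atom is $\nu$ of its correlation, where $\nu(y)=N^{1/2-1/p}\|y\|_p$. Note that $\|y\|_1/\sqrt N\le\nu(y)\le\|y\|$. Let $\bar\nu\asymp\sqrt N$ be the mean of $\nu$ at a standard Gaussian.

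### 6.2 The network

A *network* is a directed graph of bounded degree. Its nodes are *inputs*, which have no incoming edge, and *gates* $i$, which have thresholds $\vartheta_i\in\{1/2,3/2\}$. Its edges $w$ are called *wires* and have signs $s_w=\pm1$.

A wire is *enabled* if its tail is on. A gate is enabled if the signs of its incoming wires that are on sum to more than $\vartheta_i$. A state is *quiet* if everything enabled is on. A *run* starts with everything off and switches on one element at a time: an input if the state is quiet, and an enabled element otherwise.

Our inputs are a *timer*, labelled $0$, and $n$ *probes* arranged in $m$ blocks of size $m$. The *winner* of a block is the first of its probes switched on after the timer. Label the probes of a block by bit strings $j$, and let $H_{xj}=(-1)^{\langle x,j\rangle}$ be the $m\times m$ Hadamard matrix.

**Lemma 6.1.** *There is a network of size $O(n\ell)$ with $2n$ output gates $(b,x,s)$, indexed by a block, a row of $H$ and a sign. Each output has threshold $1/2$, one positive incoming wire and no outgoing wire. In every quiet state of every run, the outputs that are on are exactly the $(b,x,H_{xj})$ where $j$ is the winner of block $b$.*

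*Proof.* Gates with positive wires compute copies, ORs and ANDs. Binary trees distribute or collect signals with bounded degree.

For each probe $j$ create two gates. The gate $P_j$ has threshold $1/2$, a positive wire from a copy of the timer, and a negative wire from $j$. The gate $P_j'$ has threshold $3/2$, positive wires from $j$ and $P_j$, and a negative wire from a copy of the OR of all gates $P'$ in its block.

Inputs are switched on only in quiet states. Hence $P_j$ goes on exactly when the timer precedes $j$, and $P_j'$ goes on exactly when $j$ is a winner.

For each bit position and each value $0,1$, form the OR of the $P_j'$ whose labels have that value. This represents each bit of the winner by a pair of gates, both off if there is no winner. The pair representing the sum modulo 2 of two such bits costs four ANDs and two ORs. All $m$ parities therefore cost $O(m\log m)$ per block. ∎

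### 6.3 The dictionary

Fix a small $\eta>0$ and put $\beta=\eta^2$. Constants in $O(\eta)$ and $O(\beta^2)$ are absolute. Let $V$ have an orthonormal basis consisting of vectors $e_i$ for the nodes, $e_w$ for the wires, and one more vector $e_\circ$. Put $f=e_\circ+\epsilon\sum_{j\text{ probe}}e_j$. The *working atoms* are, up to normalisation,
$$e_i\ \text{ for a node } i,\qquad e_w+\beta(3e_l+s_we_i)\ \text{ for a wire } w:l\to i,\qquad f+3\beta e_0 .$$
We call the last one the *kicker*, and regard it as a wire that leaves the timer and has no head.

For a constant $\varsigma>1$, consider
$$y_i=Y^*e_i/\varsigma,\qquad y_w=Y^*e_w/\varsigma,\qquad y_\circ=Y^*f/\varsigma .$$
We want these to have the following covariances in each channel:

- variance $1$ for inputs, $1-2\beta\eta\vartheta_i$ for gates, and $1+3\beta\eta$ for wires, including the kicker;
- covariance $-\eta$ between a wire and each of its endpoints;
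- covariance $\eta sH_{xj}/\sqrt m$ between output $(b,x,s)$ and probe $j$ of block $b$;
- covariance zero otherwise.

The corresponding covariance operator $\mathbf C$ on $V$ and the square matrix $F$ of working atoms are both $I+O(\eta)$ for large $N$. So we can choose $\varsigma=1+C_1\eta$ such that $M=(\varsigma^2\mathbf C-FF^*)^{1/2}$ exists and has norm $O(\sqrt\eta)$.

Fix an integer $q\ge2$ with $(1-q^{-1/2})\varsigma>1$. We add three kinds of atoms, specified by their components in $V$:

- $q$ *fillers* $M_a/\sqrt q$ for each column $M_a$ of $M$;
- one *guard* $M_a$ for each column of $M$;
- one *trap* $(\eta/m)\sum_{o\text{ output}}e_o$.

Each is completed to a unit vector along its own new direction orthogonal to $V$.

Let $\Lambda$ consist of the working atoms and the fillers, and let $\Sigma=I$. The component in $V$ of each channel has covariance $FF^*+M^2=\varsigma^2\mathbf C$, as required. The dictionary is a square matrix $I+O(\sqrt\eta)$, so $\delta_K\le\delta$ for small $\eta$. Also $K\le2|\Lambda|=O(qN^2\ell^{11})$. Adding to $\Lambda$ atoms orthogonal to all the others preserves failure, so it suffices to treat this dictionary.

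### 6.4 The biased set

Let $\lambda=\nu(y_0)$, and let $D_0$ be the set of probes with $\nu(y_j)>\lambda$. For a set $D$ of probes put
$$v_D=\frac{y_\circ-\epsilon\sum_{j\in D}y_j}{1+\epsilon^2(n-|D|)} .$$
Define the *input sequence* as follows. First list $D_0$ by decreasing $\nu(y_j)$, and then the timer. After that, with $D$ the set of probes listed so far, append the remaining probe that maximises $\nu(y_j-\epsilon v_D)$. Stop as soon as this maximum is at most $\lambda$. Let $I$ be the set of winners.

**Lemma 6.2.** *With probability tending to one, some probe is never listed, $\epsilon\|\sum_{j\in D}y_j\|=o(\sqrt N)$ uniformly along the sequence, and*
$$\nu\Big(\sum_{j\in I}y_j\Big)\ge\ell^{1/4}\sqrt{mN}.$$

*Proof.* The probe variables are independent standard Gaussians, independent of $(y_0,y_\circ)$. The density of $\nu(y_j)-\bar\nu$ converges uniformly to a nondegenerate normal density. For $p=2$ this follows from Stirling's formula, and for $p=1$ from the local limit theorem for bounded densities [5, XV.5]. It therefore suffices to argue on the event $|\lambda-\bar\nu|\le L$, for arbitrary fixed $L$. Constants below may depend on $L$, and random estimates hold with probability tending to one. In particular, at least $cn$ probes lie outside $D_0$.

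*Preliminary bounds.* Gaussian concentration and a union bound give, for all sets $B$ of probes,
$$\Big\|\sum_{j\in B}y_j\Big\|\le C\big(\sqrt{|B|N}+|B|\sqrt\ell\big).\tag{6.1}$$
Given the values $\nu(y_j)$, the $y_j$ are independent and symmetric. By Doob's inequality, the largest squared norm of their partial sums in decreasing order has mean at most $4nN$. As $\epsilon^2n=\ell^{-2}$, this proves the second assertion up to the timer.

Put $v=v_{D_0}$. Given $y_0$, each coordinate of $\epsilon\sum_{D_0}y_j$ is subgaussian with variance parameter at most $\epsilon^2n$. Hence
$$\sqrt N/2\le\|v\|\le2\sqrt N,\qquad\|v\|_\infty\le\ell .$$

*Linearisation.* Let $\nu_j=\nu(y_j)$, $\omega_j=\nabla\nu(y_j)$ and $g_j=\langle\omega_j,v\rangle$. Uniformly in $j$,
$$\nu(y_j-\epsilon v)=\nu_j-\epsilon g_j+o(\epsilon/\ell).$$
For $p=2$ the error is $O(\epsilon^2\sqrt N)$. For $p=1$, only coordinates of $y_j$ of modulus at most $\epsilon\ell=1/m$ contribute. By a union bound each $y_j$ has at most $\ell$ of these, so the error is at most $2\epsilon\ell^2/\sqrt N$.

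If $D\supset D_0$ and $|D\setminus D_0|=O(T)$, then (6.1) gives
$$\|v_D-v\|\le C\epsilon T\sqrt\ell+C\epsilon^2T\sqrt N=o(1/\ell).$$
For all such $D$ and all $j$ we thus have
$$|\nu(y_j-\epsilon v_D)-(\nu_j-\epsilon g_j)|\le\epsilon/\ell .\tag{6.2}$$

*The listed probes.* Define $A^\pm=\{j\notin D_0:\nu_j-\epsilon g_j>\lambda\pm\epsilon/\ell\}$. Condition on $y_0$, $y_\circ$, $D_0$ and $(y_j)_{j\in D_0}$. The other probes are then independent Gaussians conditioned on $\nu_j\le\lambda$. For them, $\omega_j$ is independent of $\nu_j$ and uniform on the sphere or on $\{\pm N^{-1/2}\}^N$, and $\mathbb E[y_j\mid\nu_j,\omega_j]=\nu_j\omega_j$.

The variable $g_j$ is symmetric, with $\mathbb Eg_j^2\asymp1$ and $\mathbb Eg_j^4\le C$, so $\mathbb P(g_j\le-c)\ge c$. The density of $\nu_j$ is bounded above, and bounded below on $[\lambda-1,\lambda]$. Consequently
$$\mathbb P(j\in A^-)\le C\epsilon,\qquad\mathbb P(j\in A^-\setminus A^+)\le C\epsilon/\ell,\qquad\mathbb P(j\in A^+,\ g_j\le-c)\ge c\epsilon .$$
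In particular $|A^-|=O(T)$. By induction and (6.2), every probe listed after the timer lies in $A^-$, and all of $A^+$ is listed before the sequence stops. With (6.1), this completes the proof of the first two assertions.

*The bias.* Since $g_j<0$ on $A^+$,
$$\mathbb E[\langle y_j,v\rangle1_{j\in A^+}]=\mathbb E[\nu_jg_j1_{j\in A^+}]\le-c\epsilon\sqrt N .$$
The second moment is at most $C\epsilon N^2$. As $N=o(T)$, Chebyshev's inequality gives $\langle\sum_{A^+}y_j,v\rangle\le-cT\sqrt N$.

An element of the symmetric difference $I\triangle A^+$ either lies in $A^-\setminus A^+$ or is one of two elements of $A^-$ in the same block. The expected number of such elements is at most $C(T/\ell+nm\epsilon^2)=O(T/\ell)$. Hence $|I\triangle A^+|\le T\ell^{-3/4}$, and by (6.1) replacing $A^+$ with $I$ changes the sum by $o(T)$ in norm. Therefore
$$\nu\Big(\sum_Iy_j\Big)\ge\frac{|\langle\sum_Iy_j,v\rangle|}{\sqrt N\|v\|_\infty}\ge\frac{cT}\ell\ge c\sqrt{mN\ell}.\qquad∎$$

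### 6.5 Proof of Theorem 3.3

All statements below hold with probability tending to one.

*SOMP runs the network.* First restrict SOMP to the working atoms, and identify selecting an atom with switching on its element. We show by induction that it performs a run with the input sequence of Section 6.4, up to the quiet state that follows its last term.

Let $J$ be the selected set and $D$ its set of probes. Every selected wire has its tail in $J$. So the span of the selected atoms is the orthogonal sum of:

- the lines through $e_i$, for selected nodes $i$;
- the lines through $e_w$, for selected wires with selected head;
- for each unselected gate $i$, the span of $e_w+\beta s_we_i$ over its selected incoming wires;
- the line through $f-\epsilon\sum_De_j$, if the kicker is selected.

Divide all correlations by $\varsigma$. An unselected input has correlation exactly $y_j$ before the kicker is selected, and $y_j-\epsilon v_D$ afterwards. An unselected gate $i$ and an unselected wire $w:l\to i$ have correlations
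$$y_i-\beta\sum_{w\to i,\ w\in J}s_wy_w,\qquad y_w+\beta\big(3y_l1_{l\notin J}+s_wy_i1_{i\notin J}\big),$$
up to two errors. One is a combination of boundedly many neighbouring variables with coefficients $O(\beta^2)$, depending only on the state of their elements. The other has norm $o(\sqrt N)$, by Lemma 6.2. For the kicker, the term for the head is absent.

Only polynomially many such Gaussian combinations occur, so (2.1) applies to all of them at once. Up to $O(\beta^2)+o(1)$, the squared scores divided by $(\varsigma\bar\nu)^2$ are therefore
$$1+2\beta\eta\Big(\sum_{w\to i,\ w\in J}s_w-\vartheta_i\Big),\qquad1+3\beta\eta-2\beta\eta\big(3\cdot1_{l\notin J}+s_w1_{i\notin J}\big).$$
These are at least $1+\eta^3$ for enabled elements and at most $1-\eta^3$ for the others. For inputs the value is $1+o(1)$. Since $\beta^2=\eta^4$, SOMP selects an enabled element if one is still off, and otherwise the input of highest score. This completes the induction. It also shows that all working scores stay below $2\varsigma\bar\nu$.

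*The trap wins.* In a quiet state, $Q_Je_o=e_o1_{o\notin J}$ for every output $o$. Between the initial and the final state, the correlation of the trap thus changes by $(\varsigma\eta/m)\sum_{o\in J}y_o$. For $o=(b,x,s)$ write
$$y_o=\eta s\,m^{-1/2}\sum_{j\in b}H_{xj}y_j+y_o' .$$
The $y_o'$ are independent of the input variables and of $y_\circ$, which determine $I$. Their covariance matrix is at most twice the identity. By Lemma 6.1 and the orthogonality of $H$, the change equals
$$\varsigma\eta^2m^{-1/2}\sum_{j\in I}y_j$$
plus a term of mean square $O(N)$. By Lemma 6.2, its $\nu$-value divided by $\sqrt N$ tends to infinity. In one of the two states, the trap therefore has a higher score than every working atom.

*The full dictionary.* Up to that state, some probe has score $(1+o(1))\varsigma\bar\nu$. Suppose that a filler had the largest score $\mu$ among all atoms, at a time when only working atoms had been selected. Its correlation is $q^{-1/2}$ times that of its guard, plus its own row of $U$ times a factor in $[0,1]$. Hence
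$$\mu\le q^{-1/2}\mu+(1+o(1))\bar\nu .$$
This contradicts $\mu\ge(1-o(1))\varsigma\bar\nu$ and the choice of $q$.

So the first non-working atom selected is a guard or the trap. It is selected while fillers remain, and SOMP fails. ∎

## 7 Conclusions and Outlook

The need for many channels belongs to SOMP itself: about $\sqrt S$ can be necessary, even on a nearly orthonormal basis with equal variances. For 2-SOMP, however, the linear requirement came from the union bound, and $S^{3/4+o(1)}+O(\log K)$ channels suffice up to the optimal isometry threshold.

We have not determined the exact exponent in $[1/2,3/4]$, and the sublinear upper bound is proved only for $p=2$. The logarithmic factors were not optimised, so the gain in Theorem 3.2 is asymptotic.

## A Proof of Lemma 5.3

We use the representation in Lemma 5.2(4) and write $\mu$ for the standard Gaussian measure on $\mathbb R^N$.

### A.1 Regular questions

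Run the scan for steps $1,\dots,T-1$. In step $T$, ask each eligible atom one question with a negative level. Every $j\in\Lambda_T$ then answers yes exactly once, in step $T_j$. Reveal $U^0$ at the start, and reveal $\zeta_j$ when $j$ answers yes.

Given the past, the unrevealed $\zeta_j$ are independent. Each has law $\mu(\cdot\mid\mathcal K)$, where $\mathcal K$ is the intersection of the balls imposed by its negative answers. A question to $j$ in step $t'$ splits off the *slice* $\mathcal S\subset\mathcal K$ on which the answer is yes. We regard the earlier margins $\Delta_{jt}$ as functions of $\zeta_j$.

For $t\le t'$ put $d_t=h_{jt}-h_{jt'}$ and $\rho_t=\|L_{j,[t,t')}\|$. Call the question *regular* if $\mu(\mathcal K)\ge S^{-2}$ and there is a unit vector $\xi$ such that, for all $t\le t'$,
$$\|h_{jt}\|\le C\sqrt N,\qquad\|d_t\|\le C\rho_t\sqrt N,\qquad\langle\xi,d_t\rangle\ge\rho_t\sqrt N/\ell\ \text{ if }\rho_t\ge S^{-2}.\tag{A.1}$$
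Regularity is determined by the past.

Condition (A.1) holds for all questions on $\mathcal G_T\cap\{\max_j\|\zeta_j\|\le2\sqrt N\}$, and the second event fails with probability at most $Se^{-N/2}$. The first two bounds are immediate, since $d_t=U^*(g_{jt}-g_{jt'})$.

For the third, note that the unit vectors $L_{j,[t,t')}/\rho_t$ have inner products $\min(\rho_t,\rho_s)/\max(\rho_t,\rho_s)$. Those with $\rho_t\ge S^{-2}$ fall into $O(\ell)$ dyadic classes, so their convex combinations have norm at least $c/\sqrt\ell$. By $\mathcal G_T$, an average of $k$ of the vectors $d_t/\rho_t$ has norm at least $c\sqrt{N/\ell}$. By random sampling (Maurey's argument), every point of their convex hull is within $C\sqrt{N/k}$ of such an average. The point of least norm in the hull therefore has norm at least $\sqrt N/\ell$, and its direction serves as $\xi$.

Let $B_1$ be the set of atoms for which $\mu(\mathcal K)$ falls below $S^{-2}$. Consider $M_j=1\{j\text{ has not said yes}\}/\mu(\mathcal K)$, stopped when it exceeds $S^2$. These are supermartingales, and each question changes only one of them. Hence $\prod_j(1+M_j/S^2)$ has mean at most $e$, and
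$$\mathbb P(|B_1|>k)\le e\,2^{-k}.$$

### A.2 Small margins

For a regular question and $\epsilon>0$, we claim that
$$\mu\big\{\zeta\in\mathcal K:\min_{t<t'}\Delta_{jt}\le\epsilon\big\}\le C\ell\epsilon\,\mu(\mathcal K).\tag{A.2}$$
Let $F(\epsilon)$ be the measure of the set where the margins of all balls defining $\mathcal K$ exceed $\epsilon$. Margins are concave in $\zeta$. Since marginals of log-concave functions are log-concave [10], $F$ is log-concave.

Outside a set of measure $CSe^{-c\ell^2}\le\mu(\mathcal K)/2$, we have $|\|\zeta\|^2-N|\le\ell\sqrt N$ and $|\langle\zeta,h_{jt}\rangle|\le\ell\sqrt N$ for all $t$. At such points, the dilation $\zeta\mapsto(1-x)\zeta$ with $x=2/(\tau^2\sqrt N)$ increases every margin by more than $1$. It multiplies Gaussian measure by
$$(1-x)^Ne^{(x-x^2/2)\|\zeta\|^2}\ge e^{-C\ell}.$$
So $F(1)\ge e^{-C\ell}F(0)$, and log-concavity gives $F(\epsilon)\ge e^{-C\ell\epsilon}F(0)$ for $\epsilon\le1$. This proves (A.2).

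Now fix $j$ and a step $t_1$. Summing over the regular questions to $j$ in steps $\ge t_1$, we have
$$\sum\mathbb P\big(\text{yes and }\min_{t<t_1}\Delta_{jt}\le\epsilon\ \big|\ \text{past}\big)\le C\ell^2\epsilon .\tag{A.3}$$
To see this, group the questions by the dyadic size of $\mu(\mathcal K)\in[S^{-2},1]$. Within a group the slices are disjoint subsets of the first $\mathcal K$. By (A.2), each of the $O(\ell)$ groups contributes at most $C\ell\epsilon$.

Let $B_2$ be the set of atoms that say yes to a regular question and have an earlier margin at most $S^{-2}$. Sum (A.3) over $j$ and $t_1$ and apply (2.3) with $d=1$. This gives $\mathbb P(|B_2|>k)\le e^{-ck}$.

### A.3 Small relative margins

Put $\kappa=N/(S\ell^5)$ and consider a regular question in step $t'$. Choose a plane $\Pi$ containing $\xi$ and $h=h_{jt'}$, using the same $\xi$ and $\Pi$ for all questions to $j$ in this step. Write $\zeta=\zeta_\Pi+\varrho\,\omega$, with $\omega$ a unit vector orthogonal to $\Pi$. Call $\zeta$ *typical* if
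$$\|\zeta_\Pi\|\le\ell,\qquad|\varrho^2-N|\le\ell\sqrt N,\qquad|\langle\omega,d_t\rangle|\le\ell\|d_t\|/\sqrt N\quad\text{for all } t .$$
The atypical set has measure at most $S^{-4}$.

Let $B_3$ be the set of atoms that say yes to a regular question with atypical $\zeta_j$. The slices for one atom and one step are disjoint, so the conditional probabilities of these events sum to at most $S^2\cdot S^{-4}/S^{-2}=1$. By (2.3), $\mathbb P(|B_3|>k)\le e^{-ck}$.

Let $\mathcal N$ consist of the typical $\zeta\in\mathcal S$ whose earlier margins all exceed $S^{-2}$, but for which $\Delta_{jt}\le\kappa\rho_t$ for some $t<t'$. We claim that
$$\mu(\mathcal N)\le C\kappa\ell^2\mu(\mathcal S).\tag{A.4}$$
Define a flow $F_x$ that replaces $\zeta_\Pi$ by $\zeta_\Pi-x\xi$, keeps $\omega$, and adjusts $\varrho$ so as to preserve $\|\tau\zeta+h\|$. For typical $\zeta$ and $0\le x\le1/\ell$, it changes $\varrho^2$ by $O(x\sqrt N)$ and $\varrho$ by $O(x)$.

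In the coordinates $(\zeta_\Pi,\varrho^2,\omega)$ the flow is a shear. The Gaussian density is proportional to
$$e^{-\|\zeta_\Pi\|^2/2}\,(\varrho^2)^{(N-4)/2}\,e^{-\varrho^2/2},$$
and its logarithm changes by $O(x\ell)$. Hence $\mu(F_x\mathcal N)\ge c\mu(\mathcal N)$.

Since $\|\tau\zeta+h\|$ is preserved, $\Delta_{jt}$ changes by
$$-\frac{2\tau}{\sqrt N}\langle F_x\zeta-\zeta,d_t\rangle=\frac{2\tau x}{\sqrt N}\big(\langle\xi,d_t\rangle+O(\ell\rho_t)\big).$$
If $\rho_t\ge S^{-2}$, this is at least $\tau x\rho_t/\ell$. Otherwise its modulus is less than $S^{-2}$. So $F_x\mathcal N\subset\mathcal S$, and $F_x\mathcal N$ misses $\mathcal N$ once $x\ge x_0:=2\kappa\ell/\tau$. By the flow property, the sets $F_{rx_0}\mathcal N$ with integers $0\le r\le1/(\ell x_0)$ are pairwise disjoint. This proves (A.4).

Let $B_4$ be the set of atoms that say yes to a regular question with $\zeta_j\in\mathcal N$. There are at most $S$ positive answers. Given the past and the answer, each contributes to $B_4$ with probability at most $C\kappa\ell^2$. So $|B_4|$ is dominated by a binomial variable of mean $CN/\ell^3=o(k)$, and $\mathbb P(|B_4|>k)\le e^{-k}$.

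Set $A_0=B_1\cup B_2\cup B_3\cup B_4$. On $\mathcal G_T$, except with probability $Ce^{-ck}$, we have $|A_0|\le4k$, every $j\in\Lambda_T\setminus A_0$ says yes to a regular question, and
$$\Delta_{jt}>\max\big(S^{-2},\kappa\|u_{jt}\|\big)\qquad\text{for } j\notin A_0,\ t<T_j .\tag{A.5}$$

### A.4 The operator norm

Fix powers of two $\epsilon,\rho\in[S^{-2},C]$ and a length $2^r\le S$. When $j$ says yes to a regular question, form
$$X_j=\rho^{-2}\sum_WL_{jW}L_{jW}^* .$$
The sum is over dyadic intervals $W$ of length $2^r$ such that $\|L_{jW}\|\le\rho$ and $W\subset[t,T_j)$ for some $t$ with $\Delta_{jt}\le\epsilon$. These vectors have disjoint supports, so $0\preceq X_j\preceq I$.

Apply (A.3) with $t_1=1+\max W$. The sum of the conditional expectations over all questions is then at most
$$C\ell^2\epsilon\rho^{-2}\sum_{j,W:\ \|L_{jW}\|\le\rho}L_{jW}L_{jW}^* .$$
Summing first over $W$ bounds the norm of the last sum by $S\rho^2$. Summing first over $j$ bounds it by $C$, by Lemma 5.2(2). It is therefore at most $C\sqrt S\rho$. By (2.3), except with probability $C\ell^3Se^{-\Theta}$,
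$$\Big\|\sum_jX_j\Big\|\le C\big(\ell^2\sqrt S\,\epsilon/\rho+\Theta\big)\qquad\text{for all }\epsilon,\rho,r .\tag{A.6}$$

Now take a schedule avoiding $A_0$ with all $t_j<T_j$, and a unit vector $\alpha$. We bound $\sum_j\langle u_{jt_j},\alpha\rangle^2/\Delta_{jt_j}^2$. Pairs with margin above $1$ contribute at most $C\ell^2$, by Lemma 5.2(3). Sort the others into classes according to
$$\epsilon/2<\Delta_{jt_j}\le\epsilon,\qquad\rho/2<\max(S^{-2},\|u_{jt_j}\|)\le\rho .$$
By (A.5), only classes with $\rho/\epsilon\le2/\kappa$ occur. Split each $[t_j,T_j)$ into $O(\ell)$ dyadic intervals, and use Cauchy–Schwarz and (A.6) for each of the $O(\ell)$ lengths. One class contributes at most
$$C\ell^2\big(\ell^2\sqrt S\,\rho/\epsilon+\Theta\rho^2/\epsilon^2\big).$$
The sum over $\epsilon$ is geometric, and there are $O(\ell)$ values of $\rho$. The total is thus at most
$$C\ell^3\Big(\frac{\ell^2\sqrt S}\kappa+\frac\Theta{\kappa^2}\Big)=C\Big(\frac{\ell^{10}S^{3/2}}N+\frac N{\ell^8}\Big)\le\frac{CN}{\ell^8},$$
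where the last step uses $N\ge S^{3/4}\ell^9$. So $\mathcal M_T$ holds. Since $\Theta=o(k)$, the exceptional probabilities add up to at most $S^2e^{-\Theta}$. ∎
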